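# The price of never stopping too late: honest cluster counts for DCE image sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

*Hierarchical segmentation using equivalence test* (HiSET) seeks a partition of a *dynamic contrast enhanced* (DCE) image sequence into clusters separated by a margin that shrinks as the clusters grow. Two guarantees have been stated for it: it rarely returns too few clusters, and it recovers the partition exactly. We call a rule *honest* if it has the first property, and we determine how many clusters an honest rule is forced to report.

We assume independent standard Gaussian noise on $N$ voxels and a normalized margin $N^{o(1)}$. Fix the number $n$ of images, and consider sequences with bounded curves and at most $k$ clusters, not necessarily connected. In the worst case, the best honest rule reports $N^{\gamma+o(1)}$ clusters. The exponent $\gamma>0$ is given, for every $k$ and $n$, by an extremal problem on lattice points in a simplex. One rule attains it for all $k$. For $n\ge16$, it is below $1/2$ for up to four clusters, equal to $1/2$ for five, and above $1/2$ from six on.

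For a blank sequence on a square grid, with $16\le n\le N^{o(1)}$, we find the optimal count up to a constant factor. Knowing that all clusters are connected does not change its order. In this regime no algorithm has the exact recovery guarantee stated for HiSET.

**Keywords:** DCE imaging, number of clusters, equivalence margin, honest confidence bound, log canonical threshold

## 1. Introduction

### 1.1 Counting tissues in DCE imaging

A DCE sequence records a noisy time curve at each voxel. Averaging over a homogeneous region reduces the noise, but averaging across two tissues creates a bias. A segmentation should therefore avoid returning fewer clusters than there are tissues.

Liu et al. (2018) formalize this requirement through *$\delta$-partitions*. Two clusters are $\delta$-separated when the difference of their curves, divided by its standard error, is large at some dyadic time resolution. Their Theorem 1, "stopping too late", states that on every $\delta$-partition HiSET returns too few clusters with probability at most $\alpha$. Their Corollary 2 states that the partition is recovered exactly under a mild condition on $\delta$ and the number of images.

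### 1.2 Limitations

The first statement says that the returned count is an upper confidence bound for the number of clusters. Such a bound must cover every partition that the data cannot exclude.

The standard error of a cluster mean decreases with the cluster size. Two large clusters can thus be well separated although their contrast is far below the noise of one voxel. A comparison of the true clusters would detect this contrast, but the true clusters are unknown. The question is how many separated clusters can hide in a sequence that has only a few.

### 1.3 Overview of this paper

We answer this question in the Gaussian model of Liu et al., with their definition of separation and a normalized margin $N^{o(1)}$.

*With several tissues* (Theorem 1), we find the exact polynomial order of the best honest count. The numbers of images and of tissues are fixed, the curves are bounded, and the tissues may be disconnected. For the lower bound, we place a few curves on an anisotropic lattice, where they imitate the moments of a large cloud of curves. For the upper bound, we show that no other arrangement does better.

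*With one tissue* (Theorem 2), we find the order up to constants on a square grid, for $16\le n\le N^{o(1)}$ images. The hidden clusters are now connected ribbons, so the neighborhood structure cannot exclude them.

**Reading Guide:** Section 2 gives the model (§2.1), two honest rules (§2.2) and the theorems (§2.3). Section 3 evaluates the exponent and draws the consequences for HiSET. Section 4 discusses the scope of the results. The proofs and a table of notations are in the Appendices.

### 1.4 Prior approaches to the number of clusters

**Exact recovery** has been studied under a separation that does not shrink with the cluster sizes. Chen and Yang (2021) found the sharp cutoff for a slowly growing number of equal clusters. Even et al. (2024) found the optimal order for balanced clusters. They also showed that single linkage, given the number of clusters, succeeds at squared distance of order $\log N+\sqrt{n\log N}$.

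**One-sided inference** is the subject of Donoho (1988). Without further constraints, functionals such as the number of mixture components admit lower confidence bounds but no useful upper ones. Order estimation for separated Gaussian mixtures is studied by Gassiat and Naulet (2026). We know of no earlier optimal rate for an upper confidence bound under size-normalized separation.

**Moment methods** for mixtures were developed by Lindsay (1989) and by Wu and Yang (2020); see Heinrich and Kahn (2018) for minimax rates. We borrow Hermite moment estimates, squared polynomials vanishing at the atoms, and the comparison of mixtures through their moments. Lemma 2 extends the double-zero argument behind Gauss quadrature. Random paths were used as priors in detection by Arias-Castro et al. (2008).

**Singularity exponents** enter statistics through Bayesian learning theory (Watanabe, 2009). Our upper bound uses the semicontinuity theorem of Demailly and Kollár (2001). It follows de Fernex et al. (2004) in degenerating to monomials, where the exponent is given by the formula of Howald (2001).

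## 2. Method

### 2.1 Statistical observation model and objective

At each voxel $x$ of a set $\mathcal X$ of size $N\ge2$, we observe $I^x=i^x+\eta^x\in\mathbb R^n$. The $\eta^x$ are independent standard Gaussian vectors. Put
$$K_0=\lfloor\log_2n\rfloor-1,\qquad d=2^{K_0},\qquad \lambda=n\delta^2>0 .$$

For $0\le K\le K_0$, let $\Pi_K$ be the orthogonal projection onto the vectors that are constant on the $2^K$ cells of the $K$-th dyadic time partition. Let $P_K=\Pi_K-\Pi_{K-1}$, with $\Pi_{-1}=0$. Its rank is $D_0=1$, or $D_K=2^{K-1}$ for $K\ge1$. These residuals have the chi-squared laws used by Liu et al.

We identify the range of $\Pi_{K_0}$ with $\mathbb R^d$ through an orthonormal basis adapted to the $P_K$. The projected observations are independent, with
$$Y_x\sim\mathcal N(\mu_x,\mathrm{Id}_d).$$
The rest of $I^x$ plays no role in separation. Our rules ignore it, and it is pure noise in our lower bounds.

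Write $|v|_*=\max_K\|P_Kv\|$, so that $\|v\|_\infty\le|v|_*\le\|v\|$. The *clusters* of $\mu=(\mu_x)$ are the level sets of $x\mapsto\mu_x$, and $\ell(\mu)$ is their number.

**Definition 1.**

1. The sequence $\mu$ is a *$\delta$-partition* if any two of its clusters $C\ne C'$, with curves $v$ and $v'$, satisfy
$$|v-v'|_*^2\ \ge\ \lambda\left(\frac1{|C|}+\frac1{|C'|}\right).\tag{1}$$
2. A possibly randomized rule $\hat\ell$ is *honest* at level $\alpha\in(0,1)$ if $\mathbf P_\mu(\hat\ell<\ell(\mu))\le\alpha$ for every $\delta$-partition $\mu$.

Part 1 is Definition 1 of Liu et al. for piecewise constant sequences. Part 2 is the conclusion of their Theorem 1. The objective is to make an honest $\hat\ell$ as small as possible.

### 2.2 Honest selection of the number of clusters

**The moment rule.** For $\beta\in\mathbb N^d$, let $H_\beta$ be the Hermite polynomial satisfying $\mathbf EH_\beta(v+\xi)=v^\beta$ for $\xi\sim\mathcal N(0,\mathrm{Id}_d)$. Let $\sigma_\beta^2(v)=\operatorname{Var}H_\beta(v+\xi)$, which is a polynomial in $v$. Put $\alpha_N=\min\{\alpha,1/\log N\}$.

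Let $\mathcal C$ be the set of $\delta$-partitions $\nu$ such that
$$\max_x\|Y_x-\nu_x\|_\infty\le\sqrt{2\log(4Nd/\alpha_N)}\tag{2}$$
and, for every $\beta$,
$$\Big|\sum_x\big(H_\beta(Y_x)-\nu_x^\beta\big)\Big|^2\le\frac{2^{|\beta|+d+1}}{\alpha_N}\sum_x\sigma_\beta^2(\nu_x).\tag{3}$$
Define $\hat\ell_{\rm mom}=\max\{\ell(\nu):\nu\in\mathcal C\}$, with value 1 if $\mathcal C$ is empty. It is measurable, since for each fixed partition the constraints are closed in $(Y,\nu)$.

A true $\delta$-partition violates (2) with probability at most $\alpha_N/2$. By Chebyshev's inequality and $\sum_\beta2^{-|\beta|}=2^d$, the same bound holds for (3). Hence the rule is honest.

**The sum-of-squares rule.** Let $\bar\mu$ be the mean of the $\mu_x$, and put $W=\sum_x\|\mu_x-\bar\mu\|^2$ and $j_N=1+\log_2N$.

**Lemma 1. – Energy of a $\delta$-partition –** *Every $\delta$-partition satisfies $\ell(\mu)\le\Phi(W)$, where*
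$$\Phi(w)=\min\Big\{1+\frac w\lambda,\ \inf_{\rho>0}\Big[j_N(2\rho+1)^d+\frac w{\lambda\rho^2}\Big]\Big\}.$$

The proof of Lemma 1 is given in Appendix D. □

With $f=(N-1)d$, the statistic $\Sigma=\sum_x\|Y_x-\bar Y\|^2$ has mean $f+W$ and variance $2f+4W$. Set
$$\hat W=\sup\{w\ge0:\ f+w-\Sigma\le\sqrt{(2f+4w)/\alpha}\},\qquad \hat\ell_{\rm ss}=\lfloor\Phi(\hat W)\rfloor,$$
with $\sup\emptyset=0$. Chebyshev's inequality and Lemma 1 show that this rule is honest too.

### 2.3 The optimal honest count

For $a\in(0,\infty)^s$, let $\Lambda(a)=\{\beta\in\mathbb N^s:\langle a,\beta\rangle<1\}$, where $\mathbb N$ contains 0. Define
$$c(s,k)=\min\{a_1+\dots+a_s:\ |\Lambda(a)|\le k\},\qquad
\gamma(k,d)=\max_{1\le s\le d}\frac{2s-c(s,k)}{2s+4}.\tag{4}$$

The minimum is attained in $[1/k,1]^s$. Indeed, a coordinate below $1/k$ puts $k+1$ points in $\Lambda(a)$, and a coordinate above 1 can be lowered to 1. The constraint is also closed. Thus $0<c(s,k)\le s$ and $0<\gamma(k,d)<1$.

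Let $\mathcal M_k$ be the set of $\delta$-partitions with at most $k$ clusters and $\max_x\|\mu_x\|_\infty\le1$.

**Theorem 1. – The price of honesty –** *Fix $n\ge2$, $k\ge1$, $\alpha\in(0,1)$ and $\varepsilon>0$. Let $N\to\infty$ with $\log\lambda=o(\log N)$, and write $\gamma=\gamma(k,d)$.*

*(i) Every sequence of honest rules satisfies*
$$\liminf_{N\to\infty}\ \sup_{\mu\in\mathcal M_k}\mathbf P_\mu\big(\hat\ell\ge N^{\gamma-\varepsilon}\big)\ge1-\alpha .$$

*(ii) The moment rule, which does not depend on $k$ or $\varepsilon$, satisfies*
$$\sup_{\mu\in\mathcal M_k}\mathbf P_\mu\big(\hat\ell_{\rm mom}>N^{\gamma+\varepsilon}\big)\to0 .$$

The two parts of Theorem 1 are proved in Appendices A and C. □

Part (ii) must control every arrangement of $k$ curves, however degenerate. The following estimate does this. Give polynomials the Euclidean norm of their coefficients. For a space $V$ of polynomials with orthonormal basis $(p_i)$, put $F_V=\sum_i|p_i|^2$. This function does not depend on the basis.

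**Proposition 1. – Uniform sublevel volume –** *Let $0<c'<c(s,k)$. There is a constant $C=C(s,k,c')$ with the following property. For every subspace $V$ of codimension $k$ in the real polynomials of degree at most $k$ in $s$ variables, and every $\theta>0$,*
$$\operatorname{vol}\{y\in[-1,1]^s:F_V(y)\le\theta^2\}\le C\theta^{c'}.$$

The proof of Proposition 1 is given in Appendix B. □

The clusters built for Theorem 1(i) are scattered over the domain. The next result shows that, on the blank sequence $\mu=0$, connected clusters are as hard to exclude as arbitrary ones. It also allows $n$ to grow. Put
$$M=\frac{\sqrt{Nd}}{\lambda},\qquad \Psi=M^{d/(d+2)}(\log N)^{2/(d+2)}.$$

**Theorem 2. – Connectivity does not help on a blank sequence –** *Let $\mathcal X$ be the $\sqrt N\times\sqrt N$ grid with four-neighbor adjacency. Let $N\to\infty$ with $n\ge16$, $\log n=o(\log N)$ and $\log\lambda=o(\log N)$. For $\alpha,\varepsilon\in(0,1)$, there are $b,b'>0$, depending only on $\alpha$ and $\varepsilon$, such that the following hold for large $N$.*

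*(i) If $\mathbf P_\mu(\hat\ell<\ell(\mu))\le\alpha$ for every $\delta$-partition whose clusters are all connected, then*
$$\mathbf P_0(\hat\ell\ge b\Psi)\ge1-\alpha-\varepsilon .$$

*(ii) The sum-of-squares rule, which is honest over all $\delta$-partitions, satisfies*
$$\mathbf P_0(\hat\ell_{\rm ss}\le b'\Psi)\ge1-\varepsilon .$$

The proof of Theorem 2 is given in Appendix D. □

When $n\ge\log N$, the quantity $\Psi$ is of order $\sqrt{Nn}/(n\delta^2)$.

## 3. Examples and consequences

### 3.1 Values of the exponent

**Proposition 2. – Few and many tissues –**

*(a) If $d\ge4$ and $1\le k\le5$, then*
$$\gamma(k,d)=\frac12+\frac{k-5}{4(d+2)}.$$

*(b) If $6\le k\le d+1$, then*
$$\gamma(k,d)\ge\frac12+\frac{k-5}{4(k+1)}.$$

*(c) For fixed $d$ and $k\to\infty$,*
$$\gamma(k,d)=\frac d{d+2}\Big(1-\frac{1+o(1)}{2\,(d!\,k)^{1/d}}\Big).$$

The proof of Proposition 2 is given in Appendix E. □

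Since $\gamma$ is nondecreasing in $k$, it exceeds $1/2$ for all $k\ge6$ when $n\ge16$. The synthetic sequence of Liu et al. has $n=120$ and $k=11$. For these values, $d=32$ and $\gamma\ge5/8$. This is a worst-case asymptotic exponent, and it makes no prediction about that particular sequence.

### 3.2 Consequences for HiSET

**Corollary 1. – No exact partitioning –** *In the setting of Theorem 2, let $\alpha<1/2$. For large $N$, no algorithm recovers every $\delta$-partition with probability at least $1-\alpha$. This remains true if all clusters are known to be connected.*

Indeed, the number of clusters returned by such an algorithm would satisfy the hypothesis of Theorem 2(i). It would also equal 1 on the blank sequence with probability at least $1-\alpha$. Taking $\varepsilon<1-2\alpha$ gives a contradiction, since $\Psi\to\infty$. □

Corollary 2 of Liu et al. asserts exact recovery with probability at least $1-\alpha-N^3(n/2)^{-\kappa}$ when
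$$\lambda\ge\max\{\sqrt n,\ 2(1+\kappa\log2)\log_2(n/2)\}.$$
Take $n=128$ and $\kappa=\log N$. Then $N^3(n/2)^{-\kappa}\to0$, and the condition allows $\lambda$ of order $\log N$. Under (1), that assertion therefore fails for every algorithm.

For the same parameters, either their Theorem 1 fails, or HiSET cuts a blank sequence into at least $N^{16/33-o(1)}$ clusters with probability at least $1-\alpha-o(1)$. Their proof treats the compared clusters as fixed sets, whereas the algorithm builds them from the data.

## 4. Discussion

Protection against returning too few clusters is possible over all $\delta$-partitions, but it has a polynomial cost. Theorem 1 gives the exponent of this cost for each fixed number of tissues. Theorem 2 shows that, on a blank sequence, the connectivity exploited by a local merging step can improve the count by at most a constant factor.

The cost comes from the size normalization in (1). Our lower bounds use faint contrasts. They do not apply if every two distinct curves must differ by a large amount at the level of single voxels.

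All results assume independent Gaussian noise of known variance. We do not claim that the moment rule can be computed efficiently; the sum-of-squares rule needs only one pass over the data. The optimal exponent for $k\ge2$ when all clusters must be connected remains open.

## Appendix A. Proof of Theorem 1(i) – Hidden clusters

Choose $s\le d$ and $a\in[1/k,1]^s$ attaining (4), and write $c=\sum_ja_j$. Let $\mathcal Q_t$ be the span of the monomials $y^\beta$ with $\langle a,\beta\rangle<t$. This space is invariant under translations of $y$.

**Lemma 2.** *Let $p\in\mathcal Q_{2t}$ be nonnegative on $\mathbb R^s$. If $p$ vanishes at every $\beta\in\mathbb N^s$ with $\langle a,\beta\rangle<t$, then $p=0$.*

*Proof.* The claim is immediate if $t\le0$ or $s=0$. We use induction on $s$ and, for fixed $s$, on $\lceil t/a_s\rceil$.

By the first induction, $p$ vanishes on the hyperplane $y_s=0$. As $p\ge0$, so does $\partial p/\partial y_s$. Hence $p=y_s^2q$, with $q\ge0$ and $q\in\mathcal Q_{2(t-a_s)}$. The polynomial $q(y+e_s)$ satisfies the hypotheses with $t-a_s$ in place of $t$, so it is zero. □

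Let $G$ be the uniform distribution on $\Lambda(a)$.

**Lemma 3.** *There are a finite set $Z\subset\mathbb R^s$, a unit cube $\mathcal B$ and a number $\pi>0$ with the following properties.*

1. *Each point of $\mathcal B$ differs from each point of $Z$ by at least 1 in every coordinate.*
2. *For every probability $U$ on $\mathcal B$, there are weights $w_z\ge\pi$ such that $G_U=\pi U+\sum_{z\in Z}w_z\delta_z$ and $G$ have the same integrals on $\mathcal Q_2$.*

*Proof.* Let $\mathbf m(y)=(y^\beta)_{\langle a,\beta\rangle<2}$, and let $\mathbf m(G)$ denote its integral under $G$. Consider the convex cone generated by the vectors $\mathbf m(y)$, $y\in\mathbb R^s$.

If $\mathbf m(G)$ were not interior to this cone, a supporting functional would give a nonzero $p\in\mathcal Q_2$ with $p\ge0$ and $\int p\,dG=0$. This contradicts Lemma 2 with $t=1$.

So $\mathbf m(G)$ is interior to a simplex whose vertices lie in the cone. Each vertex is a finite nonnegative combination of vectors $\mathbf m(z)$. Let $Z$ collect these points $z$, and choose an axis-parallel cube $\mathcal B$ satisfying property 1. For small $\pi$, the vector
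$$\mathbf m(G)-\pi\,\mathbf m(U)-\pi\sum_{z\in Z}\mathbf m(z)$$
stays in the simplex, uniformly in $U$. This gives the weights. □

Since $1\in\mathcal Q_2$, the measure $G_U$ is a probability.

**Construction.** We may assume $\varepsilon<\gamma$. Put
$$\theta=\frac{N^{-1/4}}{\log N},\qquad L=\lfloor N^{\gamma-\varepsilon/2}\rfloor,\qquad r^2=\frac{\lambda L\log N}{N}.$$
Let $\bar y$ be the mean of $G$. Define $T(y)=(\theta^{a_j}(y_j-\bar y_j))_{j\le s}$, completed by zeros to a vector of $\mathbb R^d$.

The box $T(\mathcal B)$ contains a grid of spacing $r$ with at least $\theta^cr^{-s}$ points. By (4),
$$\theta^cr^{-s}/L=N^{(2s-c)/4+o(1)}L^{-(s+2)/2}\to\infty .\tag{5}$$
We can therefore take $U$ uniform on $L$ points whose images lie in that grid. Let $G_0$ and $G_1$ be the images of $G$ and $G_U$ under $T$. Under the $j$-th prior, $j\in\{0,1\}$, draw the $\mu_x$ independently from $G_j$.

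**Separation.** The measure $G_0$ has at most $k$ atoms. They have mass at least $1/k$, tend to 0, and are at least $\theta$ apart in sup norm. Since $N\theta^2/\lambda\to\infty$, the first prior gives $\mu\in\mathcal M_k$ with probability tending to 1.

Under the second prior, Chernoff's bound applies because $N/L$ is a positive power of $N$. With probability tending to 1, every grid atom receives at least $\pi N/(2L)$ voxels, and every atom of $T(Z)$ at least $\pi N/2$. In sup norm:

- two grid atoms are at least $r$ apart;
- a grid atom and an atom of $T(Z)$ are at least $\max_j\theta^{a_j}\ge\theta^{c/s}\ge r$ apart, by (5);
- two atoms of $T(Z)$ are at least a constant times $\theta$ apart.

Both $r^2N/(L\lambda)$ and $N\theta^2/\lambda$ tend to infinity, so (1) holds. Thus $\mu$ is a $\delta$-partition with at least $L$ clusters, with probability tending to 1.

**Indistinguishability.** Let $\phi$ be the standard Gaussian density, and let $g_j=G_j*\phi$. As $G_0$ is centered, Jensen's inequality gives
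$$g_0\ge\phi\exp\Big(-\tfrac12\int\|v\|^2dG_0\Big)\ge\phi/2$$
for large $N$.

Let $\Delta_\beta=\int v^\beta\,d(G_1-G_0)$ for $\beta\in\mathbb N^s$. It vanishes when $\langle a,\beta\rangle<2$. Otherwise $|\Delta_\beta|\le2A^{|\beta|}\theta^2$, where $A$ does not depend on $N$. Expanding in Hermite polynomials,
$$\chi^2(g_1,g_0)\le2\int\frac{(g_1-g_0)^2}{\phi}=2\sum_\beta\frac{\Delta_\beta^2}{\beta!}\le8e^{sA^2}\theta^4=o(1/N).$$
The laws of the data under the two priors are $g_0^{\otimes N}$ and $g_1^{\otimes N}$. Their total variation distance therefore tends to 0.

An honest rule has $\hat\ell\ge L$ with probability at least $1-\alpha-o(1)$ under the second prior, hence also under the first. The same bound then holds at some $\mu\in\mathcal M_k$. □

## Appendix B. Proof of Proposition 1 – Uniform sublevel volume

We use two published results.

**Semicontinuity** (Demailly and Kollár, 2001, Theorem 0.2 and Proposition 1.2). Let $\varphi$ be plurisubharmonic on $\mathbb C^s$, and let $\mathcal K$ be compact. Let $c_{\mathcal K}(\varphi)$ be the supremum of the $c\ge0$ such that $e^{-2c\varphi}$ is integrable near $\mathcal K$. Then $c_{\mathcal K}=\inf_{z\in\mathcal K}c_{\{z\}}$, and $c_{\mathcal K}$ is lower semicontinuous for $L^1_{\rm loc}$ convergence. If $c<c_{\mathcal K}(\varphi)$ and $\varphi_j\to\varphi$ in $L^1_{\rm loc}$, then $e^{-2c\varphi_j}\to e^{-2c\varphi}$ in $L^1$ near $\mathcal K$.

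**Algebraic lemma** (Yomdin, 1987; Gromov, 1987; see Binyamini and Novikov, 2021). Let $X\subset[-1,1]^m$ be semialgebraic, of dimension at most $s$, and let $q\ge1$. Then $X$ is the union of the images of at most $C$ maps $(0,1)^s\to X$ of class $C^q$, whose derivatives up to order $q$ are bounded by $C$. The constant depends only on $m$, $s$, $q$, and the number and degrees of the polynomials defining $X$.

**Step 1: the complex exponent.** Let $V$ have codimension $k$ in the complex polynomials of degree at most $k$. That space has dimension at least $k+1$, so $V\ne0$. The function $\varphi_V=\frac12\log F_V$ is plurisubharmonic.

If $V_j\to V$ in the Grassmannian, the functions $\varphi_{V_j}$ are locally uniformly bounded above and converge almost everywhere to $\varphi_V$. By compactness of plurisubharmonic families, they converge in $L^1_{\rm loc}$.

We claim that $c_{\{z\}}(\varphi_V)\ge c(s,k)$ for every $z$. Translations preserve the codimension, and changing the basis of $V$ changes $F_V$ by bounded factors. So we may take $z=0$.

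Choose positive weights $\omega_j$ that give distinct weights $\langle\omega,\beta\rangle$ to all monomials of degree at most $k$. By Gaussian elimination, $V$ has a basis whose lowest-weight monomials are distinct. As $t\to0$, the spaces
$$V_t=\{p(t^{\omega_1}z_1,\dots,t^{\omega_s}z_s):p\in V\}$$
therefore converge to a space $V_0$ spanned by all but $k$ of these monomials. Each $V_t$ has the same exponent at 0 as $V$. By semicontinuity, it suffices to prove the claim for $V_0$.

Let $E$ be the set of exponents of the monomials in $V_0$, and put $\tau(u)=\min_{\beta\in E}\langle u,\beta\rangle$. With $|z_j|=e^{-u_j}$, the integral of $F_{V_0}^{-c}$ over the unit polydisc is at most a constant times
$$\int_{(0,\infty)^s}\exp\Big(2c\,\tau(u)-2\sum_ju_j\Big)\,du .\tag{6}$$

If $\tau(u)>0$, the set $\Lambda(u/\tau(u))$ avoids $E$, so it has at most $k$ elements of degree at most $k$. It has no element of larger degree: decreasing coordinates one step at a time would give elements of all degrees $0,\dots,k$. Thus it has at most $k$ elements, and (4) gives
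$$\tau(u)\le\frac{u_1+\dots+u_s}{c(s,k)} .$$
So (6) is finite for $c<c(s,k)$, which proves the claim.

The Grassmannian is compact. The convergence statement of Demailly and Kollár therefore gives $\sup_V\int_{\mathbb B}F_V^{-c}<\infty$ for every closed ball $\mathbb B$ and every $0<c<c(s,k)$. By Markov's inequality,
$$\operatorname{vol}_{2s}\{z\in\mathbb B:F_V(z)\le\theta^2\}\le C\theta^{2c},\tag{7}$$
uniformly in $V$ and $\theta>0$.

**Step 2: from complex to real volume.** Now let $V$ be real, with orthonormal basis $(p_i)$. We may assume $\theta\le1$. Let $S$ be the real sublevel set in Proposition 1, and suppose its volume $v$ is positive. Constants below depend only on $s,k,c$ and an integer $q$.

Apply the algebraic lemma to
$$\{(y,(p_i(y)/\theta)_i):y\in S\}.$$
The complexity of this set does not depend on $V$ or $\theta$. We obtain at most $C$ maps $\zeta:(0,1)^s\to S$ covering $S$. Up to order $q$, the derivatives of $\zeta$ are bounded by $C$, and those of $p_i\circ\zeta$ by $C\theta$. By the change of variables inequality, some $\zeta$ and some point $u_0$ satisfy
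$$|\det D\zeta(u_0)|\ge v/C .$$

Let $\Theta(w)$ be the Taylor polynomial of degree $q$ of $\zeta(u_0+w)$, viewed as a map on $\mathbb C^s$. Each $p_i\circ\Theta$ has bounded degree and bounded coefficients. Its coefficients of degree at most $q$ are Taylor coefficients of $p_i\circ\zeta$, so they are at most $C\theta$. On the complex ball $B_\rho$ of radius $\rho=\theta^{1/q}$, we thus have
$$F_V\circ\Theta\le C\theta^2,\qquad \|\Theta\|\le C .$$

By Bézout's theorem, almost every point has at most $q^s$ preimages under $\Theta$. The real Jacobian $|\det D\Theta|^2$ is subharmonic. Hence
$$\operatorname{vol}_{2s}\Theta(B_\rho)\ge q^{-s}\int_{B_\rho}|\det D\Theta|^2\ge\rho^{2s}v^2/C .$$
Comparing with (7) for the complexification of $V$ gives $v\le C\theta^{c-s/q}$. Choose $c\in(c',c(s,k))$, and then $q$ with $c-s/q\ge c'$. □

## Appendix C. Proof of Theorem 1(ii) – The moment rule

For $J\subset\{1,\dots,d\}$, write $y_J$ for the corresponding coordinates of $y$, and $S_J=\{y_J:y\in S\}$. The following is a version of Vitushkin's covering bound (see Yomdin and Comte, 2004).

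**Lemma 4.** *Let $S=\{y\in[-1,1]^d:F(y)\le\theta^2\}$, where $F$ is a polynomial of degree at most $2k$. Any subset of $S$ with pairwise Euclidean distances at least $r$ has at most*
$$C\Big(1+\sum_{J\ne\emptyset}r^{-|J|}\operatorname{vol}_{|J|}S_J\Big)$$
*points, where $C$ depends only on $d$ and $k$.*

*Proof.* Tile $\mathbb R^d$ by closed cubes of side $\rho=r/(2\sqrt d)$, with a uniform random shift. Each cube contains at most one of the points.

In each cube that meets $S$, choose a face of least dimension that meets $S$, allowing the cube itself. Its affine hull is $\{y_J=g\}$ for some possibly empty $J$ and some grid point $g$. The set $S$ misses the relative boundary of this face. So the relative interior of the face contains a whole connected component of $S\cap\{y_J=g\}$.

A face belongs to at most $2^d$ cubes. Each such slice of $S$ has at most $C(d,k)$ components (Milnor, 1964), and it is empty unless $g\in S_J$. For $J\ne\emptyset$, the expected number of grid points in $S_J$ is $\rho^{-|J|}\operatorname{vol}_{|J|}S_J$. Averaging over the shift proves the lemma. □

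Let $\mu\in\mathcal M_k$. We work on the event $\mu\in\mathcal C$, whose probability is at least $1-\alpha_N\to1$. Let $\nu$ be any element of $\mathcal C$. All bounds below are uniform in $\mu$ and $\nu$.

**Moments.** Put $B=\log N$. By (2), $\|\nu_x\|_\infty\le B$ for large $N$. Applying (3) to both $\mu$ and $\nu$ then gives
$$\Big|\sum_x(\nu_x^\beta-\mu_x^\beta)\Big|\le N^{1/2+o(1)}\qquad\text{for }|\beta|\le2k .\tag{8}$$

For each nonempty $J$, consider the polynomials of degree at most $k$ in $y_J$ that vanish at all points $\mu_x/B$. They form a space of codimension at most $k$. Choose inside it a subspace $V_J$ of codimension exactly $k$, and put $F=\sum_JF_{V_J}$.

The polynomial $F$ has degree at most $2k$ and bounded coefficients, and it vanishes at every $\mu_x/B$. By (8),
$$\sum_xF(\nu_x/B)\le\Gamma,\qquad \Gamma=N^{1/2+o(1)} .$$

**Clusters of comparable size.** There is a power of two $m$ such that $\ell'\ge\ell(\nu)/j_N$ clusters of $\nu$ have size in $[m,2m)$. In particular $m\ell'\le N$. By (1), their curves, divided by $B$, are at pairwise distances at least $r$. At least half of these rescaled curves satisfy $F\le\theta^2$. Here
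$$r^2=\frac{\lambda}{mB^2},\qquad \theta^2=\frac{2\Gamma}{m\ell'} .$$

Let $S=\{y\in[-1,1]^d:F(y)\le\theta^2\}$. Each projection $S_J$ lies in $\{F_{V_J}\le\theta^2\}$. Fix numbers $0<c_s<c(s,k)$. Lemma 4 and Proposition 1 give
$$\ell'\le C\Big(1+\sum_{s=1}^dr^{-s}\theta^{c_s}\Big).$$
Since $c_s\le s$ and $m\le N/\ell'$,
$$r^{-s}\theta^{c_s}=N^{c_s/4+o(1)}\,m^{(s-c_s)/2}\,(\ell')^{-c_s/2}\le N^{(2s-c_s)/4+o(1)}(\ell')^{-s/2}.$$
So either $\ell'$ is bounded, or $\ell'\le N^{(2s-c_s)/(2s+4)+o(1)}$ for some $s$. Taking each $c_s$ close enough to $c(s,k)$ gives $\ell(\nu)\le N^{\gamma+\varepsilon}$ for large $N$. □

## Appendix D. Proofs of Lemma 1 and Theorem 2 – The blank sequence

*Proof of Lemma 1.* Let the clusters have sizes $m_i$ and curves $v_i$. By (1),
$$W=\frac1N\sum_{i<j}m_im_j\|v_i-v_j\|^2\ge\frac\lambda N\sum_{i<j}(m_i+m_j)=\lambda(\ell(\mu)-1).$$

For the second bound, at most $W/(\lambda\rho^2)$ clusters have $m_i\|v_i-\bar\mu\|^2>\lambda\rho^2$. Among the others, consider those of size in $[m,2m)$, and put $r=\sqrt{\lambda/m}$. Their curves are at least $r$ apart and within $\rho r$ of $\bar\mu$. Comparing volumes shows that there are at most $(2\rho+1)^d$ of them. There are at most $j_N$ dyadic size classes. □

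*Proof of Theorem 2(ii).* Under $\mathbf P_0$, we have $\Sigma\le f+\sqrt{2f/\varepsilon}$ with probability at least $1-\varepsilon$. On this event, $\hat W/\lambda\le CM$ with $C=C(\alpha,\varepsilon)$. Put $\Psi'=M^{d/(d+2)}j_N^{2/(d+2)}$, which is of order $\Psi$.

If $M<3^dj_N$, then $M\le9\Psi'$, and the first term in $\Phi$ gives the result. Otherwise take $\rho=(M/(3^dj_N))^{1/(d+2)}\ge1$. Then $j_N(2\rho+1)^d\le M/\rho^2\le9\Psi'$, and the second term gives the result. □

*Proof of Theorem 2(i).* Here $C$ denotes absolute constants, and $N$ is large. Let $b\le1/2$ and $L=\lceil b\Psi\rceil$. Since $d\ge8$,
$$N^{2/5-o(1)}\le L\le N^{1/2+o(1)} .$$
From a regular tiling, take $L$ disjoint squares of side $w=\lfloor\sqrt N/\lceil\sqrt L\rceil\rfloor$. Then $w^2\ge N/(2L)$, so $w\ge N^{1/4-o(1)}$.

Let $\mathcal L$ be the set of powers of 16 in $[N^{0.22},N^{0.24}]$. It has at least $(\log N)/200$ elements. Put $R=9(L/|\mathcal L|)^{1/d}\ge9$. The definition of $\Psi$ gives
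$$\lambda R^2\le Cb\sqrt{Nd}/L .\tag{9}$$

**Curves.** Since $\sum_KD_K\log_2(d/D_K)\le2d$, the unit ball of $|\cdot|_*$ has volume at most
$$\prod_K(2\pi e/D_K)^{D_K/2}\le9^dd^{-d/2}.$$
A maximal subset $\mathcal A$ of $[R/\sqrt d,2R/\sqrt d]^d$ with pairwise $|\cdot|_*$-distances at least 1 therefore has at least $(R/9)^d=L/|\mathcal L|$ points. Assign to each square its own pair $(m,v)\in\mathcal L\times\mathcal A$.

**Ribbons.** Independently in each square, make the following random choices.

1. Choose uniformly one of $\lfloor(w-2)/m\rfloor$ fixed disjoint blocks of $m$ consecutive interior columns.
2. Choose $h_1$ uniformly in $\{2,\dots,\lfloor w/2\rfloor\}$, and independent increments $h_{i+1}-h_i$ uniformly in $\{0,1\}$.
3. Choose independent uniform signs $\sigma_1,\dots,\sigma_d$, and put $u=\sqrt{\lambda/m}\,(\sigma_jv_j)_j$.

In column $i$ of the block, give rows $h_i,h_i+1$ the curve $u$, and rows $h_i+2,h_i+3$ the curve $-u$. All other voxels have curve 0.

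Each square now holds two connected ribbons of size $2m$. They avoid its border because $m=o(w)$. Each remaining voxel of the square is joined vertically to that border, so the background is connected. It contains at least $N/2$ voxels.

Consider a ribbon of length $m$ and another cluster that is at least as large. For (1), it suffices that their squared $|\cdot|_*$-distance be at least $\lambda/m$.

- If the other cluster is a ribbon of the same length in another square, this follows from the choice of $\mathcal A$ and the inequality $|y-y'|\ge\big||y|-|y'|\big|$ in each coordinate.
- Otherwise it is the opposite ribbon, the background, or a ribbon at least 16 times longer. Every coordinate then differs by at least $\sqrt{\lambda/m}\,R/(2\sqrt d)$. The finest resolution has $d/2$ coordinates, so the squared distance is at least $\lambda R^2/(8m)\ge\lambda/m$.

Every sequence in this prior is thus a $\delta$-partition with $2L+1$ connected clusters.

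**Second moment.** Let $\mathbf P_1$ be the law of the data under the prior. For two independent draws $\mu,\mu'$,
$$1+\chi^2(\mathbf P_1,\mathbf P_0)=\mathbf E\exp\Big(\sum_x\langle\mu_x,\mu'_x\rangle\Big).$$
This expectation factors over the squares. Fix one square. The two draws use the same block with probability at most $2m/w$. If they do not, the inner product is zero. If they do, it equals
$$\frac\lambda m\,\Omega\sum_j\sigma_j\sigma_j'v_j^2,\qquad \Omega=\sum_{i=1}^m\psi(S_i),\qquad S_i=h_i-h_i' .$$
Here $\psi$ is even, takes the values $4,1,-2,-1$ at $0,1,2,3$, and vanishes beyond. Averaging over the signs, with $\sum_jv_j^4\le16R^4/d$, bounds the exponential by $e^{\kappa\Omega^2}$, where
$$\kappa=\frac{8\lambda^2R^4}{m^2d},\qquad \kappa m\le\frac{CN}{L^2m}\le N^{-0.01}.$$
The last bounds follow from (9).

The opposite signs of the two ribbons make $\Omega$ small. Let $g$ be even, equal to $6,4,1$ at $0,1,2$, and zero beyond. Extend the walk by one step. Its increments are $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and direct substitution gives
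$$\mathbf E[g(S_{i+1})\mid S_1,\dots,S_i]-g(S_i)=-\psi(S_i)/4 .$$
Therefore
$$\Omega=4\big(g(S_1)-g(S_{m+1})\big)+4\sum_{i=1}^m\xi_i ,$$
where the $\xi_i$ are martingale differences, bounded by 6 and zero unless $|S_i|\le3$.

The uniform starting height gives $\mathbf P(|S_i|\le3)\le C/w$. Orthogonality of the $\xi_i$ and Azuma's inequality then yield
$$\mathbf E\Omega^2\le Cm/w,\qquad \mathbf P(|\Omega|>t)\le Ce^{-t^2/(Cm)} .$$
Use $e^y-1\le2y$ on the event $\kappa\Omega^2\le1$, and Cauchy–Schwarz on its complement. This gives
$$\mathbf Ee^{\kappa\Omega^2}-1\le C\kappa m/w+Ce^{-1/(C\kappa m)} .$$
By (9), the factor contributed by this square is at most
$$1+\frac{C\lambda^2R^4}{w^2d}+o(1/N)\le1+\frac{Cb^2}{L}+o(1/N).$$

Multiplying over the squares gives $\chi^2(\mathbf P_1,\mathbf P_0)\le e^{Cb^2}-1+o(1)$. For small $b$, the total variation distance is thus at most $\varepsilon$. The hypothesis on $\hat\ell$ gives $\mathbf P_1(\hat\ell\ge2L+1)\ge1-\alpha$, and the result follows. □

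## Appendix E. Proof of Proposition 2 – Few and many tissues

We first show that
$$c(s,k)\ge s-\frac{k-1}2,\qquad\text{with equality if }s\ge k-1 .\tag{10}$$

Let $a\in(0,1]^s$ satisfy $|\Lambda(a)|\le k$. Appending coordinates equal to 1 changes neither $|\Lambda(a)|$ nor $\sum_j(1-a_j)$. So we may assume $s\ge k$ and $a_1\le\dots\le a_s$.

Then $a_k=1$, since otherwise $\Lambda(a)$ would contain $0,e_1,\dots,e_k$. Also $a_i+a_{k-i}\ge1$ for $1\le i\le k/2$. Otherwise $\Lambda(a)$ would contain the $k+1$ points
$$0,\quad e_1,\dots,e_{k-i},\quad e_1+e_{k-i},\dots,e_i+e_{k-i}.$$
Summing gives the inequality in (10). For equality, take $k-1$ coordinates equal to $1/2$ and the others equal to 1.

It follows that the $s$-th term in (4) is at most
$$\frac12+\frac{k-5}{4(s+2)},$$
with equality if $s\ge k-1$. For $k\le5$, this expression is largest at $s=d$, which proves (a). Taking $s=k-1$ proves (b).

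For (c), the unit cubes based at the points of $\Lambda(a)$ cover the simplex $\{u\ge0:\langle a,u\rangle<1\}$. Its volume is $1/(d!\prod_ja_j)$. The inequality of arithmetic and geometric means gives
$$c(d,k)\ge d\,(d!\,k)^{-1/d}.$$
Conversely, take all $a_j=1/t$, where $t$ is the largest integer with $\binom{t-1+d}{d}\le k$. This gives $c(d,k)\le d/t$, and $t\sim(d!\,k)^{1/d}$.

The terms of (4) with $s<d$ are at most $(d-1)/(d+1)$, while the term $s=d$ tends to $d/(d+2)$. So the maximum is at $s=d$ for large $k$. □

## Appendix F. Notations

| Symbol | Meaning |
|---|---|
| $N$, $n$ | numbers of voxels and of images |
| $d$ | number of cells in the finest time partition |
| $\lambda$ | normalized margin $n\delta^2$ |
| $Y_x$, $\mu_x$ | projected observed and true curves |
| $\ell(\mu)$, $\hat\ell$ | true and reported numbers of clusters |
| $\mathcal M_k$ | bounded $\delta$-partitions with at most $k$ clusters |
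| $c(s,k)$, $\gamma(k,d)$ | exponents defined in (4) |
| $F_V$ | sum of squares of an orthonormal basis of $V$ |
| $\Psi$ | optimal order of the count on a blank sequence |
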